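# Sharp Uniqueness Thresholds for Single-Price Equilibria in Bilateral Sharing Markets

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the sharing market of Xia, Shakkottai and Subramanian, in which randomly matched agents with budgets alternate between selling and buying. Their main theorem states that a stationary single-price mean field equilibrium exists when buyers can borrow from a bank. We give sharp conditions for its trade ratio to be unique. Fix a price between the cost of service and the buyer's surplus, and let $a$ be the fraction of entrants who could keep buying without ever selling. Under every monotone credit rule, the trade ratio is unique if $a>1/(1+e)$, and iterated best response reaches it at a geometric rate. Without credit, $a>1/(1+e^2)$ suffices. The same holds for bank loans when agents are sufficiently long-lived. None of these thresholds can be lowered within its class of markets. We also prove that pure equilibria exist under every monotone credit rule and entry distribution, and that randomized equilibria exist under peer loans when the entry distribution is atomless.

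## I. Introduction

A household with solar panels sells power on some days and buys it on others. The owner of a computing cluster does the same with processor time. When such participants have limited funds, they pay for purchases out of earlier sales. Low trade then keeps budgets low, and low budgets keep trade low. An operator needs to know whether a given price determines the volume of trade, or whether the same market can be either busy or frozen.

Xia, Shakkottai and Subramanian [1] proposed a model of these markets. In each period an agent is a *client* or a *server* and meets a random partner. Agents leave at random and are replaced. A client who is short of money may be refused (the hard model), borrow from a bank, or borrow from her server (a peer loan). An energy-focused version appeared as [2]; our comparisons and numbering refer to [1].

### A. Mean Field Games

In a mean field equilibrium (MFE), each agent optimizes against a fixed distribution of opposing bids, and the resulting population reproduces that distribution [3], [4]. Theorem 2 of [1] states that the bank model has an MFE in which servers ask a given price $k$ and clients bid $0$ or $k$. It assumes that entry budgets have a density with bounded support. Convergence and efficiency are examined there by simulation. Uniqueness at a given price is not addressed, and no proof is given for the other two models.

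General results do not settle these questions. Light and Weintraub [5] prove uniqueness when the optimal policy is single-valued and a higher population state lowers an agent's next state. Here a busier market raises an agent's income. Adlakha and Johari [6] obtain extremal equilibria and monotone convergence, but not uniqueness, in games with complementarities. They require transitions that are supermodular and increasing in the action, whereas a purchase on credit can lower a budget.

### B. Other Related Work

Diamond [7] showed that trading externalities can produce several ranked steady states. Green and Zhou [8] found a continuum of single-price equilibria in a matching model with divisible money. We hold the price and the entry distribution fixed and ask how much multiplicity remains.

We use several known ideas. The regeneration series for the stationary distribution is in [1, Lemma 7]. Deducing uniqueness from monotonicity and less than proportional growth is familiar from power control [9]. Our comparison of a richer agent with a poorer one is a finite-difference form of the supermartingale property of the marginal value of wealth [10]. The fixed point over state–action distributions that we use for peer loans follows [3].

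### C. Main Results

The starting point is an identity: the trade ratio produced by a best response equals the optimal value of an entrant's normalized control problem. This gives a pure MFE for every monotone credit rule and every entry distribution (Theorem 1). It also bypasses a gap in [1]. The proof of Lemma 6 there infers finitely many sign changes from bounded variation, an inference that fails for $x^2\sin(1/x)$.

Our main result is uniqueness of the trade ratio at a given price between the server's cost and the client's surplus (Theorem 2). Let $a$ be the fraction of entrants who could keep buying without selling.

| Class of markets | Uniqueness holds if |
|---|---|
| Any monotone credit rule, including bank loans; any lifetime | $a>1/(1+e)\approx0.269$ |
| Hard model; any lifetime | $a>1/(1+e^2)\approx0.119$ |
| Bank model; sufficiently long lifetimes | $a>1/(1+e^2)$ |

Each threshold is optimal for its row, and without such a condition there can be arbitrarily many equilibria (Theorem 3).

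Theorem 4 treats a fixed market, with price strictly above cost, as lifetimes grow. If the price is at most the surplus, uniqueness eventually holds exactly when a positive fraction of entrants can afford one purchase. The theorem also quantifies the nearly full trade observed in [1]. Theorem 5 gives a randomized MFE for peer loans with atomless entry budgets.

## II. Mean Field Model

We use the model of [1] with a wider class of credit terms. Throughout, an MFE is stationary and has a single price.

**Agent:** In each period an agent is independently a server with probability $p_s>0$ or a client with probability $p_c=1-p_s>0$. She holds a budget $b\in\mathbb R_+$.

**Bids and Costs:** A trade occurs at the server's ask if the client bids at least that much. Serving costs $c>0$, and service gives the client a surplus $s>0$. An unserved client suffers a loss $c_{lose}\ge0$ that leaves her budget unchanged. We fix a price $k$ with $c\le k<s+c_{lose}$ and write
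$$d=k-c\ge0,\qquad g=s-k+c_{lose}>0 .$$
A sale gives reward $d$ and raises the budget by $d$. A purchase gives reward $s-k$.

**Credit:** A *(monotone) credit rule* consists of a threshold $b_0\in[0,k]$ and a nondecreasing map $h:[b_0,\infty)\to\mathbb R_+$. We require $h(b)\le b+s-k$, with equality for $b\ge k$. A client may bid $k$ if $b\ge b_0$, and her budget after buying is $h(b)$. The *hard model* has $b_0=k$. The *bank model* with penalty $\alpha>0$ has
$$b_0=\Big(k-\frac{s}{1+\alpha}\Big)^+,\qquad h(b)=b+s-k-\alpha(k-b)^+ .$$

**Regeneration:** An agent survives each period with probability $\beta\in(0,1)$. Otherwise she is replaced by an entrant whose budget has law $\Psi$, an arbitrary probability measure on $\mathbb R_+$. We write $\Psi f=\int f\,d\Psi$.

**Self-Sufficiency:** Let $S$ be the set of budgets $b$ for which $b,h(b),h(h(b)),\dots$ are all at least $b_0$, and let $a=\Psi(S)$. The set $S$ is closed upward and invariant under $h$.

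Suppose $k\le s$. Then $S\supseteq[k,\infty)$. In the hard and bank models $S=[b_1,\infty)$, where $b_1=k$ and $b_1=(k-(s-k)/\alpha)^+$, respectively. The bank case follows from
$$h(b)=b-\alpha(b_1-b)\qquad\text{for } b_0\le b<b_1. \tag{1}$$

**Policy and Belief:** A policy is a Borel function $\chi:\mathbb R_+\to[0,1]$ that vanishes below $b_0$. A client bids $k$ with probability $\chi(b)$ and $0$ otherwise. The policy is *pure* if it takes values in $\{0,1\}$. The belief $q\in[0,1]$ is the probability that an opposing client bids $k$; it is $1-z$ in [1]. A surviving agent's budget has kernel
$$P^\chi_qf(b)=f(b)+p_sq\,[f(b+d)-f(b)]+p_c\chi(b)\,[f(h(b))-f(b)] .$$
Terms multiplied by $\chi$ are read as zero where $\chi=0$.

**Mean Field Equilibrium:** A pair $(q,\chi)$ is an MFE if asking $k$ and bidding according to $\chi$ are optimal at every budget, and $q=\pi\chi$ for the stationary budget distribution $\pi$. Then $q$ is the trade ratio. Let $\mathcal E$ be the set of equilibrium trade ratios at price $k$.

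We count equilibria by their trade ratios. The ratio determines the bid distributions and the value function, and it determines the policy up to ties.

## III. Best Response Policy

Put
$$\Lambda=\frac{\beta p_s}{1-\beta},\qquad \lambda=\Lambda q,\qquad \mu=\frac{\beta p_c}{1-\beta},\qquad r=\frac{\lambda}{1+\lambda}.$$
Dropping the indices $q,\chi$ when they are clear, define
$$Lf(b)=\lambda[f(b+d)-f(b)]+\mu\chi(b)[f(h(b))-f(b)],$$
$$R=(I-L)^{-1}=(1-\beta)\sum_{t\ge0}\beta^tP^t .$$
The operator $R$ is a Markov kernel, so it preserves inequalities.

### A. Value Function

When servers ask $k$, the Bellman equation of [1] reads
$$v_q=p_sqd-p_cc_{lose}+\max_\chi\{p_cg\chi+\beta P^\chi_qv_q\}. \tag{2}$$
The first two terms do not depend on the budget. An agent therefore simply maximizes her expected number of purchases.

**Lemma 1.** The operator $T_qf=\max_\chi\{(1-\beta)\chi+\beta P_q^\chi f\}$ has a unique bounded fixed point $u_q$. It takes values in $[0,1]$, is nondecreasing in $b$ and $q$, and
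$$(1-\beta)v_q=p_sqd-p_cc_{lose}+p_cg\,u_q . \tag{3}$$
Every policy satisfies
$$(I-L^\chi_q)u_q\ge\chi, \tag{4}$$
with equality exactly for best responses. Hence $u_q\ge R^\chi_q\chi$, with equality for best responses. A pure best response exists, and asking $k$ is optimal for servers.

*Proof.* The operator $T_q$ is a monotone $\beta$-contraction. It preserves the class of nondecreasing $[0,1]$-valued functions, because $h$ is nondecreasing and a richer agent has every action of a poorer one. On that class it is nondecreasing in $q$. Substitution in (2) gives (3), and (4) restates $T_qu_q=u_q$. Breaking ties toward the bid $0$ gives a pure Borel best response.

Every ask in $(0,k]$ sells with probability $q$. Since $v_q$ is nondecreasing, $k$ is the best of these asks. It is no worse than not selling, while the ask $0$ incurs a sure loss. Any other client bid has the same effect as $0$ or $k$. Thus $v_q$ also solves the Bellman equation with unrestricted bids. ∎

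### B. Properties of the Value Function

Write $u=u_q$, and define the scaled value of one more sale by
$$\psi(b)=\lambda\,[u(b+d)-u(b)] .$$

**Lemma 2.**

1. We have $0\le\psi\le u$, with $\psi=u$ wherever bidding $0$ is optimal. Equivalently, $u(b+d)\ge u(b)\ge r\,u(b+d)$, with equality on the right at those budgets.
2. On $S$ we have $u=1$ and $R\psi=0$.
3. On $[b_0,\infty)$ we have $u\ge1/(1+\mu)$.
4. Suppose $c<k\le s$, and let $m(b)$ be the least integer $m\ge0$ with $b+md\in S$. Then $u(b)\ge r^{m(b)}$, with equality in the hard model.

*Proof.* Part 1 follows from monotonicity and (4) with $\chi=0$. An agent in $S$ stays there and can always buy, which gives part 2. Taking $\chi(b)=1$ in (4) gives $u\ge1-\mu u$, which is part 3. Part 4 follows by iterating part 1. ∎

### C. Best Response Policy Characterization

We characterize best responses by two inequalities, neither of which requires knowing where the client buys. The quantity $R\psi$ will measure how strongly trade responds to the belief. Logarithms are natural unless a base is shown, and $0\log(1/0)=0$.

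**Lemma 3.** For any credit rule, any $q>0$ and any pure best response $\chi$,
$$R\psi\le u\log(1/u)+R[\chi\psi],\qquad R[\chi\psi]\le u .$$

*Proof.* We apply $I-L$ to the concave function $u+u\log(1/u)$. The calculation is in Appendix A. ∎

Under bank loans, a shortfall is multiplied by $1+\alpha$ at each purchase. An optimal agent therefore rarely buys while money is valuable to her.

**Lemma 4.** Let $k\le s$ and $q>0$, and let $\chi$ be a pure best response. Then $R[\chi\psi]\le\varepsilon(q)$. Here $\varepsilon=0$ in the hard model, and in the bank model
$$\varepsilon(q)=\frac{6n}{\mu}+\frac{3(1+\mu)}{\mu\Lambda q},\qquad n=\lceil\log_{1+\alpha}2\rceil .$$

*Proof.* A richer agent can imitate a poorer one, and her advantage compounds. Appendix A turns this into the stated bound. ∎

For fixed $q,\alpha,p_s$ we have $\varepsilon(q)=O(1-\beta)$, uniformly in $k,s,c$ and $\Psi$.

## IV. Mean Field Equilibrium

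We first identify the map whose fixed points are the equilibria.

**Lemma 5.** Under belief $q$ and policy $\chi$, the unique stationary distribution is $\pi=\Psi R$. Every best response produces the same trade ratio,
$$\pi\chi=\Gamma(q):=\Psi u_q .$$
The map $\Gamma:[0,1]\to[a,1]$ is nondecreasing and $\Lambda$-Lipschitz. At every point $q>0$ of differentiability, and for every best response,
$$q\,\Gamma'(q)\le\Psi R\psi . \tag{5}$$

*Proof.* Stationarity means $\pi=(1-\beta)\Psi+\beta\pi P$, whose unique solution is $\Psi R$. For a best response, $\pi\chi=\Psi R\chi=\Psi u_q$. Monotonicity and the range of $\Gamma$ follow from Lemmas 1 and 2.

Let $q'<q$, and let $\chi$ and $\psi$ belong to $q$. Then $(I-L^\chi_{q'})u_q=\chi+(1-q'/q)\psi$. Applying $R^\chi_{q'}$ gives
$$u_q-u_{q'}\le\frac{q-q'}{q}\,R^\chi_{q'}\psi .$$
Since $\psi\le\Lambda q$, this proves the Lipschitz bound. As $q'\uparrow q$ we have $R^\chi_{q'}\to R^\chi_q$ in operator norm, which proves (5). ∎

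**Theorem 1 (Existence).** For every credit rule and every $\Psi$, the set $\mathcal E$ is nonempty and compact, and each of its points belongs to a pure MFE. At every budget, an equilibrium with more trade gives at least as high a value. From any initial belief, the iteration $q_{j+1}=\Gamma(q_j)$ converges monotonically to a point of $\mathcal E$.

*Proof.* By Lemma 5, $\mathcal E$ is the set of fixed points of a continuous nondecreasing self-map of $[0,1]$. This gives existence, compactness and convergence. Purity and the ranking follow from Lemma 1. ∎

With ties broken toward $0$, the map $\gamma$ of [1] is $\gamma(z)=1-\Gamma(1-z)$. So Theorem 1 contains Theorem 2 of [1]. We now state our main result.

**Theorem 2 (Uniqueness).** Let $k\le s$.

1. Suppose $a>0$ and $\delta:=a-(1-a)K>0$, where $K$ is any applicable choice among
$$K=\begin{cases}e^{-1}&\text{for any credit rule},\\ e^{-2}&\text{for the hard model},\\ e^{-2}+\varepsilon(a)&\text{for the bank model}.\end{cases}$$
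Then $\mathcal E$ is a single point $q^*$. From any initial belief,
$$|\log(q_j/q^*)|\le(1-\delta)^{j-1}\log(1/a)\qquad(j\ge1).$$
In particular, the bank model has a unique equilibrium if $a>1/(1+e^2)$ and $\beta$ exceeds a bound, less than $1$, that depends only on $a,\alpha,p_s$.
2. In the hard and bank models, for any $\Psi$, a positive $q\in\mathcal E$ with $q(1+\log q)>\varepsilon(q)$ is the largest point of $\mathcal E$. At most one equilibrium therefore satisfies this inequality.

*Proof.* On $[0,1]$ we have $x\log(1/x)\le e^{-1}$ and $x\log(1/x)-x\le e^{-2}$. For $q\in[a,1]$, Lemmas 3 and 4 thus give $R\psi-u\le K$ at every budget. On $S$, Lemma 2 gives $R\psi-u=-1$. By (5), for almost every $q\in[a,1]$,
$$q\Gamma'(q)\le\Gamma(q)-a+(1-a)K=\Gamma(q)-\delta\le(1-\delta)\Gamma(q).$$
Hence $x\mapsto\log\Gamma(e^x)$ is a $(1-\delta)$-contraction of $[\log a,0]$. Since $\Gamma$ takes values in $[a,1]$, part 1 follows.

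For part 2, let $\hat q\in\mathcal E$ satisfy the inequality, so that $\hat q>1/e$. For $q\ge\hat q$ we have $\Gamma(q)\ge\hat q$, and $x(1+\log x)$ increases on $[1/e,1]$. Inequality (5), Lemmas 3 and 4, and Jensen's inequality give, almost everywhere on $[\hat q,1]$,
$$q\Gamma'-\Gamma\le-\Gamma(1+\log\Gamma)+\varepsilon(q)\le-\hat q(1+\log\hat q)+\varepsilon(\hat q)<0 .$$
So $\Gamma(q)/q$ is strictly decreasing there, and no larger fixed point exists. ∎

**Theorem 3 (Sharpness).** The following hold with $c<k\le s$ and with $\Psi$ having a bounded density of bounded support.

1. Fix $p_s$, a number $a\in(0,1/(1+e^2))$, and either the hard model or the bank model with any $\alpha$. For every $\beta$ close enough to $1$, some market with $\Psi(S)=a$ has at least three equilibria.
2. In each of these two models and for every $N\ge1$, some market with $a>0$ has at least $2N+1$ equilibria.
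3. For every $a\in(0,1/(1+e))$, some market with a flat overdraft fee and $\Psi(S)=a$ has at least three equilibria.

*Proof.* We make the number of sales that a poor entrant needs proportional to her mean lifetime, and compute the limit of $\Gamma$. The constructions are in Appendix B. ∎

In these examples the market changes with $\beta$. A fixed market behaves more simply.

**Theorem 4 (Long Lifetimes).** Fix a credit rule, $\Psi$, and all parameters except $\beta$, with $k>c$. Let $\kappa=p_c(k-s)^+/(p_sd)$.

1. If $\kappa<q_1<1$, then for all $\beta$ close enough to $1$, exactly one equilibrium has $q\ge q_1$. It satisfies $1-q=O(1-\beta)$. If $a<1$, then $1-q=\Theta(1-\beta)$.
2. If $k\le s$, then for all $\beta$ close enough to $1$, the equilibrium is unique if and only if $\Psi([b_0,\infty))>0$.
3. If $\kappa>1$ and $\Psi$ has finite mean, then $\max\mathcal E=O(1-\beta)$.

*Proof.* An agent who always buys has upward drift above $k$ when $q>\kappa$. Appendix B uses this to bound the time spent at low budgets under every policy. ∎

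Finally, consider peer loans. Clients face the bank rule, but a server who sells to a client with budget $b'$ gains
$$y(b')=d+\eta(k-b')^+$$
in both reward and budget. Since [1] gives no formula for the lender's share, we allow any $\eta\in[0,\alpha]$. A belief is now a measure $\xi$ on $[d,d+\eta k]$ describing a server's gain. Its total mass $|\xi|\le1$ is the trade ratio. Consistency requires $\xi$ to be the image under $y$ of the measure $\chi\,d\pi$.

**Theorem 5 (Peer Loans).** Let $\Psi$ be atomless, and let $\mathcal E$ refer to the bank model with the same parameters. The peer-loan model has an MFE, with a possibly randomized client policy, whose trade ratio is at least $\max\mathcal E$. Every peer-loan MFE has trade ratio at least $\min\mathcal E$.

*Proof.* We show that the entrant's optimal value is lower semicontinuous in $\xi$, despite the borrowing threshold, and then apply a fixed point theorem. The argument is in Appendix B. ∎

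## V. The Simulated Markets Revisited

The simulations in [1] use $\beta=0.98$, $p_s=p_c=1/2$, $\alpha=1.1$, $s=8$, $c=6$ and the baseline price $k=7$. Thus $\Lambda=\mu=24.5$ and $d=1$. In the bank model, $b_0=67/21$ and $b_1=67/11$. Our results give the exact number of equilibria at this price.

| Entry budgets | Hard model | Bank model |
|---|---|---|
| $U[0,5]$ | three ($a=0$) | one ($a=0$) |
| $U[3,8]$ | one ($a=1/5$) | one ($a=21/55$) |
| $U[5,10]$ | one ($a=3/5$) | one ($a=43/55$) |

The last two rows follow from Theorem 2(1). For the first row, note that $q=r/(24.5(1-r))$.

**Hard Model:** Lemma 2 gives $\Gamma=(r^3+\dots+r^7)/5$. One equilibrium is $q=0$. The others solve $r^2-r^7=10/49$. The left side is unimodal on $[0,1]$, and there are two roots, giving $q\approx0.034$ and $q\approx0.776$. The frozen market reported in [1] is thus the worst of three equilibria.

**Bank Model:** We have $\Psi([b_0,\infty))=38/105$. By Lemma 2(3), every equilibrium has $\lambda>1/3$, so $r>1/4$.

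Under $\Psi$, the number $m(b)$ equals $2$ with probability $2/11$, each of $3,\dots,6$ with probability $1/5$, and $7$ with probability $1/55$. Its mean is $45/11$. Lemma 2(4) gives $q\ge\frac2{11}(r^2+\dots+r^6)$, that is, $r-r^6\le11/49$. The concave function $r-r^6$ exceeds $11/49$ at both $1/4$ and $15/16$, so $r>15/16$. Using $r^m\ge1-m(1-r)$, we get
$$q\ge1-\tfrac{45}{11}(1-r)>0.74 .$$
Every equilibrium therefore has $q(1+\log q)>0.51$ and $\varepsilon(q)<0.42$. Theorem 2(2) gives uniqueness.

## VI. Case Study: Photovoltaic Market

The case study in [1] has two cities with different role probabilities, and servers in one city sell to clients in the other. Let $q_i$ be the fraction of city $i$'s clients who bid $k$. Applying Lemma 5 to each city turns the equilibrium conditions into
$$q_1=\Gamma_1(q_2),\qquad q_2=\Gamma_2(q_1).$$
The parameters $s=10$, $k=7.5$ and $\Psi=U[5,10]$ give $a\ge1/2$ under any credit rule. By the proof of Theorem 2, each $\Gamma_i$ contracts $[1/2,1]$ in logarithmic distance by a factor at most $(1+e^{-1})/2<0.69$. Under any credit rule, the coupled market therefore has a unique pair of trade ratios, and iterated best response converges to it from all initial beliefs.

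## VII. Conclusion

For prices between cost and surplus, a modest fraction of self-sufficient entrants makes the trade ratio unique. We found the optimal fraction for general monotone credit, for hard budgets, and for bank loans in the limit of long lifetimes. We have not determined the optimal fraction for bank loans at a fixed lifetime, beyond the bounds of Theorem 2. Uniqueness under peer loans and equilibria with several prices also remain open.

## Appendix

### A. Proofs in Section III

**Proof of Lemma 3.** Let $\Phi(x)=x+x\log(1/x)$, which maps $[0,1]$ into itself. For $x>0$ and $y\ge0$,
$$\Phi(x)+(y-x)\log\frac1x-\Phi(y)=y\log\frac yx-y+x\ge(\sqrt y-\sqrt x)^2 .$$
For $y>0$ the inequality follows from $\log t\ge1-1/t$ with $t=\sqrt{y/x}$. For $y=0$ it is an equality.

Let $f:\mathbb R_+\to[0,1]$ satisfy $(I-L)f\ge0$. Applying the display to both possible jumps gives
$$(I-L)\Phi(f)\ge f+\log(1/f)\,(I-L)f+\lambda\big(\sqrt{f(\cdot+d)}-\sqrt f\big)^2+\mu\chi\big(\sqrt{f\circ h}-\sqrt f\big)^2. \tag{6}$$
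If $f(b)=0$, then $(I-L)f\ge0$ forces $f(b+d)=0$ and $\chi(b)f(h(b))=0$. So (6) holds there too, with every term read as zero.

Take $f=u$, so that $(I-L)f=\chi$. Where $\chi=1$, the right side of (6) is at least $u+\log(1/u)\ge1$. Where $\chi=0$, it is at least $u=\psi$. Hence
$$(I-L)\Phi(u)\ge\chi+(1-\chi)\psi .$$
Applying $R$ gives $u+u\log(1/u)\ge u+R\psi-R[\chi\psi]$, which is the first claim. The second follows from $\psi\le1$ and $R\chi=u$. ∎

**Proof of Lemma 4.** In the hard model, $\chi=0$ outside $S$ and $\psi=0$ on $S$. For the bank model, put $\rho=1+\alpha$ and $\Delta_x(b)=u(b+x)-u(b)$ for $x\ge0$.

*Step 1: imitation.* For $b\ge b_0$,
$$u(h(b+x))\ge u(h(b)+\rho x).$$
If $b+x\le k$, the two arguments are equal. Otherwise $b+x\in S$ and the left side is $1$.

The action $\chi(b)$ is available at $b+x$. Write (4) at $b+x$ for that action, and subtract the equality at $b$. This gives
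$$\Delta_x(b)\ge\lambda[\Delta_x(b+d)-\Delta_x(b)]+\mu\chi(b)[\Delta_{\rho x}(h(b))-\Delta_x(b)],$$
that is,
$$(I-L)\Delta_x\ge\mu\chi\cdot(\Delta_{\rho x}-\Delta_x)\circ h\ge0. \tag{7}$$
In particular, $(I-L)\psi\ge0$.

Sum (7) over $x=d,\rho d,\dots,\rho^{n-1}d$. The middle terms telescope. Since $\rho^n\ge2$, their sum is at least
$$\mu\chi\cdot(\Delta_{2d}-\Delta_d)\circ h=\frac\mu\lambda\,\chi\,\psi(h(\cdot)+d).$$
We have $\Delta_d\le1/\lambda$. Since $\rho^{n-1}<2$, each of the other $\Delta_x$ in the sum is at most $\Delta_{2d}\le2/\lambda$. Applying $R$ yields
$$R[\chi\,\psi(h(\cdot)+d)]\le\frac{2n-1}{\mu}. \tag{8}$$

*Step 2: variation of $\psi$.* Inequality (8) controls $\psi$ after a purchase and a sale. We next bound its change over those two moves. Let $\varphi=\sqrt\psi$ and
$$D_s=(\varphi(\cdot+d)-\varphi)^2,\qquad D_c=\chi\,(\varphi\circ h-\varphi)^2 .$$
Taking $f=\psi$ in (6) and applying $R$ gives $\lambda RD_s+\mu RD_c\le\Phi(\psi)\le1$. Also,
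$$0\le D_s=R(I-L)D_s\le(1+\lambda+\mu)RD_s-\mu R[\chi\,D_s\circ h].$$
Together these imply
$$RD_c+R[\chi\,D_s\circ h]\le\frac{1+\lambda+\mu}{\lambda\mu}\,(\mu RD_c+\lambda RD_s)\le\frac{1+\lambda+\mu}{\lambda\mu}. \tag{9}$$

*Step 3: combination.* Where $\chi(b)=1$, write
$$\varphi(b)=[\varphi(b)-\varphi(h(b))]+[\varphi(h(b))-\varphi(h(b)+d)]+\varphi(h(b)+d).$$
By the Cauchy–Schwarz inequality,
$$\chi\psi\le3\big[D_c+\chi\,D_s\circ h+\chi\,\psi(h(\cdot)+d)\big].$$
Apply $R$ and use (8) and (9). The result is $R[\chi\psi]\le6n/\mu+3(1+\mu)/(\lambda\mu)$. ∎

### B. Proofs in Section IV

We will use the identity $Rf=f+RLf$. It follows by telescoping the series for $R$. It holds for polynomials $f$ as well as bounded $f$, since budgets are nonnegative and grow at most linearly in time.

**Proof of Theorem 3.** We first compute a limit for the hard and bank models. Fix $k\le s$ with $b_1\ge1$, fix $c_{lose}>0$, and choose $c$ so that $d=1/\Lambda$. We claim that for $q>0$,
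$$\lim_{\beta\to1}u_q(b)=e^{-(b_1-b)^+/q}. \tag{10}$$
Since $r^{1/d}\to e^{-1/q}$, Lemma 2(4) proves (10) in the hard model and the lower bound in the bank model.

For the upper bound, fix $\tau>0$ and put
$$f_1(b)=r^{(b_1-\tau-b)^+/d},\qquad f_2(b)=\frac{\min(b,b_1)+q}{\mu\alpha\tau}.$$
Neither function increases at a purchase. Both satisfy $\lambda[f_i(b+d)-f_i(b)]\le f_i(b)$, because $\lambda(1/r-1)=1$ and $\lambda d=q$. Hence $(I-L)f_i\ge0$ under any policy.

If $b\ge b_1-\tau$, then $(I-L)f_1\ge1$. If $b<b_1-\tau$, then by (1) a purchase lowers the budget by at least $\alpha\tau$, so $(I-L)f_2\ge\chi$. Thus $(I-L)(f_1+f_2)\ge\chi$ everywhere, and $u_q\le f_1+f_2$. Letting $\beta\to1$ and then $\tau\to0$ proves (10).

Let $\nu$ be a finitely supported probability measure on $[0,1)$, and put
$$G(q)=\int e^{-\theta/q}\,\nu(d\theta).$$
Define $\Psi$ by spreading each mass $\nu(\{\theta\})$ uniformly over a short interval with left endpoint $b_1-\theta$. For short enough intervals, $\Psi(S)=\nu(\{0\})$. Fix finitely many points $q>0$ with $G(q)\ne q$. By (10) and dominated convergence, $\Gamma(q)-q$ has the same sign as $G(q)-q$ at these points, provided the intervals are short and $\beta$ is close to $1$. We also always have $\Gamma(0)\ge0$ and $\Gamma(1)\le1$.

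*Part 1.* Let $q_0=a+(1-a)e^{-2}$. Give $\nu$ mass $a$ at $0$ and mass $1-a$ at $2q_0<1$. Then $G(q_0)=q_0$. Since $a<(1-a)e^{-2}$,
$$G'(q_0)=\frac{2(1-a)e^{-2}}{q_0}>1 .$$
So there are $q_-<q_0<q_+$ with $G(q_-)<q_-$ and $G(q_+)>q_+$. The map $\Gamma$ then has a fixed point in each of $[0,q_-)$, $(q_-,q_+)$ and $(q_+,1]$.

*Part 2.* Give $\nu$ mass $C\,100^{-j}$ at $100^{-j}/4$ for $0\le j<N$, and mass $C\,100^{-N}$ at $0$. The normalizing constant $C$ lies in $[0.99,1]$. For $j<N$,
$$G(100^{-j}/4)\ge0.99\,e^{-1}100^{-j}>100^{-j}/4,$$
$$G(100^{-j}/20)\le100^{-j}\Big(\frac1{99}+\sum_{i\ge0}100^ie^{-5\cdot100^i}\Big)<100^{-j}/20 .$$
These $2N$ alternating signs, together with the endpoints, give $2N+1$ fixed points.

*Part 3.* Take integers $k=s>b_0\ge1$, with $d=1$ and $c_{lose}>0$. Charge an overdraft fee of $1$, so that $h(b)=b-1$ on $[b_0,k)$ and $S=[k,\infty)$. Let $\Psi$ put mass $1-a$ uniformly on $[0,1)$ and mass $a$ uniformly on $[k,k+1)$. Only the integer part of a budget matters, so $\Gamma(q)=a+(1-a)u_q(0)$.

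Let $\tilde u$ be the fixed point of $T_q$ when $h(b)=b-1$ on all of $[b_0,\infty)$. Started from $0$, the two control problems agree for $k$ periods, so $|u_q(0)-\tilde u(0)|\le\beta^k$. Since no purchase is possible below $b_0$, we have $\tilde u(0)=r^{b_0-1}\tilde u(b_0-1)$.

Start the modified problem at $b_0-1$, and let $Q(b)=b-b_0+1$. Along every path $Q$ is a nonnegative integer. Under any policy, evaluating at the starting point,
$$0\le RQ=\lambda-\mu R\chi .$$
Suppose $\lambda\le\mu$ and take $\chi=\mathbf 1_{\{Q\ge1\}}$. Then $L[Q^2]=2(\lambda-\mu)Q+\lambda+\mu\chi$, so $(RQ)^2\le R[Q^2]\le2\lambda$. Consequently
$$\lambda-\sqrt{2\lambda}\le\mu\,\tilde u(b_0-1)\le\lambda .$$

Let $q_0=a+(1-a)/e$, choose $p_c/p_s=q_0$, and set $b_0=\lceil\theta\Lambda\rceil$ for some $\theta>0$. Let $k\to\infty$ and then $\beta\to1$. For $0<q\le q_0$ we obtain
$$\frac{\Gamma(q)}q\longrightarrow H_\theta(q)=\frac aq+\frac{(1-a)e^{-\theta/q}}{q_0}.$$
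For $\theta=q_0$ we have $H_\theta(q_0)=1$ and $H_\theta'(q_0)=((1-a)/e-a)/q_0^2>0$. Pick $q_-<q_0$ with $H_\theta(q_-)<1$. Decreasing $\theta$ slightly preserves this inequality and gives $H_\theta(q_0)>1$. For suitable $\beta$ and $k$, the map $\Gamma$ has fixed points in $[0,q_-)$, $(q_-,q_0)$ and $(q_0,1]$. ∎

**Proof of Theorem 4.** *Part 1.* Since $q_1>\kappa$, some $\theta>0$ satisfies
$$\zeta_1:=p_sq_1e^{-\theta d}+p_s(1-q_1)+p_ce^{\theta(k-s)^+}<1 .$$
Let $F(b)=e^{-\theta(b-k)^+}$ and $q\ge q_1$. Under any policy, $PF\le\zeta_1F$ on $[k,\infty)$ and $PF\le1=F$ on $[0,k)$.

From any budget, $J=\lceil k/d\rceil+1$ consecutive sales lead to a budget of at least $k+d$. Under any policy, even a time-varying one, the expectation of $F$ therefore shrinks over $J$ periods by at least the factor
$$\zeta=\max\{\zeta_1,\;1-(p_sq_1)^J(1-e^{-\theta d})\}<1 .$$
Hence a surviving agent has
$$\Pr(b[t]<k)\le\zeta^{\lfloor t/J\rfloor}. \tag{11}$$

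Put $C=\sum_{t\ge0}(t+1)\zeta^{\lfloor t/J\rfloor}$, which does not depend on $\beta$. Let $\bar R$ belong to the policy $\mathbf 1_{[k,\infty)}$, and let $R$ belong to a pure best response $\chi$. Then
$$1-u\le\bar R\mathbf 1_{[0,k)}\le C(1-\beta).$$
We also have $\psi\le\lambda(1-u)$. Applying (11) to policies that switch once from $\chi$ to $\mathbf 1_{[k,\infty)}$ gives
$$R\psi\le\lambda R\bar R\mathbf 1_{[0,k)}\le C\lambda(1-\beta)^2\le C(1-\beta).$$
By (5), for $\beta$ close to $1$ the map $\Gamma$ is a contraction of $[q_1,1]$ into itself. Its fixed point satisfies $1-q\le C(1-\beta)$.

Suppose $a<1$. For some $j$, there is a set of positive $\Psi$-measure from which at most $j$ consecutive purchases are possible. An agent starting there is a client in her first $j$ periods with probability $p_c^j$. In that event $\chi(b[t])=0$ for some $t\le j$. So $1-u=R(1-\chi)\ge(1-\beta)(\beta p_c)^j$ on this set, which gives the matching lower bound.

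*Part 2.* Here $\kappa=0$. Let $a_0=\Psi([b_0,\infty))$. If $a_0=0$, then $\Gamma(0)=0$, and part 1 supplies a second equilibrium.

If $a_0>0$, Lemma 2(3) shows that every equilibrium has $\lambda\ge a_0\Lambda/(1+\mu)\ge a_0\beta p_s$. By Lemma 2(4), $q\ge r^{\lceil k/d\rceil}$. This is bounded below by a constant $q_1\in(0,1)$ independent of $\beta\ge1/2$. Part 1 now gives uniqueness.

*Part 3.* For $f(b)=b$ we have $Lf\le\lambda d-\mu(k-s)\chi$. Under a best response, therefore,
$$0\le Rf(b)\le b+\lambda d-\mu(k-s)u_q(b).$$
Integrating against $\Psi$ at an equilibrium gives $q\,\Lambda d\,(\kappa-1)\le\int b\,d\Psi$. ∎

**Proof of Theorem 5.** In the kernel, replace $q[f(b+d)-f(b)]$ by $\int[f(b+y)-f(b)]\,\xi(dy)$. A server's expected reward is still independent of her budget, and her gain from a sale still increases with her ask. The proof of Lemma 1 therefore gives a nondecreasing normalized value $u_\xi$ satisfying (4), and the stationary distribution is again $\Psi R$.

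Every best response produces the trade ratio $V(\xi):=\Psi u_\xi$. Each sale pays at least $d$, so comparison of the Bellman operators gives
$$V(\xi)\ge\Gamma(|\xi|). \tag{12}$$
At a peer-loan MFE we thus have $|\xi|\ge\Gamma(|\xi|)$. So $\Gamma$ has a fixed point in $[0,|\xi|]$, which proves the last assertion. It remains to prove existence.

*Step 1: $V$ is lower semicontinuous.* Let $\xi_i\to\xi$ weakly, and let $u^t_\xi=T_\xi^t0$ be the value iterates, which are nondecreasing in $b$. We show by induction on $t$ that
$$\liminf_i u^t_{\xi_i}(b)\ge u^t_\xi(b')\qquad\text{whenever }0\le b'<b. \tag{13}$$
The case $t=0$ is trivial. For the inductive step, use at $b$ the action that is optimal at $b'$. The client terms pass to the limit by (13), since the bank map $h$ is strictly increasing.

For the server term, complete $\xi_i$ and $\xi$ to probability measures by adding mass at $0$. Realize them as random variables $Y_i\to Y$ almost surely, using the quantile coupling. Fix $b''\in(b',b)$. Almost surely $b+Y_i\ge b''+Y$ for large $i$, so (13) gives
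$$\liminf_i u^t_{\xi_i}(b+Y_i)\ge u^t_\xi(b'+Y).$$
Fatou's lemma completes the induction.

Since $\|u^t_\xi-u_\xi\|_\infty\le\beta^t$ for every $\xi$, we conclude that $\liminf_iu_{\xi_i}(b)\ge u_\xi(b-)$ for $b>0$. The monotone function $u_\xi$ has countably many jumps, and $\Psi$ is atomless. Fatou's lemma gives $\liminf_iV(\xi_i)\ge V(\xi)$.

*Step 2: a fixed point.* Consider pairs $(\pi,\sigma)$, where $\pi$ is a probability measure on $\mathbb R_+$ and $\sigma\le\pi$ is a nonnegative measure carried by $[b_0,\infty)$. Require, for all bounded continuous $f$,
$$\pi f=\Psi f+\Lambda\iint[f(b+y)-f(b)]\,\xi(dy)\,\pi(db)+\mu\int[f(h(b))-f(b)]\,\sigma(db). \tag{14}$$
With $\chi=d\sigma/d\pi$, this says exactly that $\pi=\Psi R^\chi_\xi$. Hence $|\sigma|\le V(\xi)$. Let $\mathcal O(\xi)$ be the set of such pairs with $|\sigma|=V(\xi)$. It is convex, and a best response shows that it is nonempty.

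Budgets grow by at most $\max(s,d+\eta k)$ per period, and ages are geometric. So all these measures are tight, uniformly in $\xi$. Suppose $\xi_i\to\xi$ and $(\pi_i,\sigma_i)\in\mathcal O(\xi_i)$. A subsequence converges weakly to a pair $(\pi,\sigma)$ with $\sigma\le\pi$ and $\sigma$ carried by the closed set $[b_0,\infty)$. Equation (14) passes to the limit because $h$ is continuous on that set. Step 1 gives $|\sigma|\ge V(\xi)$, so $(\pi,\sigma)\in\mathcal O(\xi)$.

As $y$ is continuous, the correspondence
$$\xi\mapsto\{\sigma\circ y^{-1}:(\pi,\sigma)\in\mathcal O(\xi)\}$$
has a closed graph and nonempty convex values. By (12) and monotonicity of $\Gamma$, it maps the weakly compact convex set $\{\xi:\max\mathcal E\le|\xi|\le1\}$ into itself. The Kakutani–Fan–Glicksberg theorem [11] states that such a correspondence on a nonempty compact convex subset of a locally convex Hausdorff space has a fixed point. Let $\xi$ be one, with associated $\pi$, $\sigma$ and $\chi$.

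*Step 3: optimality at every budget.* The function $(I-L^\chi_\xi)u_\xi-\chi$ is nonnegative by (4). Its integral against $\pi=\Psi R^\chi_\xi$ is $V(\xi)-|\sigma|=0$. Replace $\chi$ by a best response on the $\pi$-null set where this function is positive. This leaves $\sigma$ and (14) unchanged, so $\pi$ is still stationary. The resulting policy and $\xi$ form an MFE with $|\xi|\ge\max\mathcal E$. ∎
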